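# Any Positive Margin Is Enough: The Optimism of Cross-Validation for Least-Squares Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Holden proposed a cross-validation estimate in which a held-out example counts as an error unless it is classified correctly with margin $\gamma$. We ask whether this margin protects against the error introduced by retraining on the whole sample, and how large it must be. For least-squares classifiers, including minimum-norm interpolation, a positive margin is necessary and every positive margin is sufficient. The ordinary estimate can be identically zero while the final classifier, with probability at least $1/3$, has error close to 1. With any $\gamma>0$ and folds of size $b$, the mean square of the final error is at most a constant times $(\mathbf E\,\mathrm{est})^{1/(b+1)}+1/n$, and this exponent is optimal. The bound holds for every kernel, regularisation parameter, distribution and sample size $n$, with no assumption of capacity or stability.

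Keywords: Cross-Validation, Margin, Error Estimation, Least Squares, Interpolation, Algorithmic Stability

## 1 Introduction

When a real-valued function is used as a binary classifier, a held-out example can be classified correctly by a wide margin or by a narrow one. Anthony and Holden [3] suggested that cross-validation should count narrow successes as failures. In their analysis the margin allows covering numbers to replace the growth function. As they point out, the resulting guarantees are no stronger than those for the resubstitution estimate. It is natural to ask whether a margin on the held-out examples does anything for the estimate when no capacity bound is available.

There is a specific difficulty with which it might help. Cross-validation with folds of size $b$ tests classifiers trained on $n-b$ examples, whereas the classifier finally used is trained on $n$. This gap is usually bridged by assuming that the algorithm is stable. Least squares with little or no regularisation need not be stable: a single example can change its predictions by a constant amount on a constant fraction of the inputs, however large $n$ is.

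We show that for least squares an arbitrarily small margin limits the optimism caused by this gap, without any such assumption. For example, if $\mathrm{est}_\gamma$ is the leave-one-out estimate at margin $\gamma$ and $\mathrm{er}$ is the true error of the final classifier, then
$$
\mathbf E\left[\mathrm{er}^2\right]\le \frac{6}{\gamma}\left(\sqrt{3\,\mathbf E\,\mathrm{est}_\gamma}+\frac1n\right).
$$
Nothing of this kind holds at margin zero. For small margins, nothing of this kind holds for merely exchangeable data either. The proof rests on the following observation. If retraining causes many errors without warning, then the misclassified points must be negatively correlated, in the sense of the kernel conditioned on the sample. Independent points cannot be negatively correlated on average.

Section 2 gives the definitions and Section 3 describes earlier work. Section 4 states the upper and lower bounds, and Section 5 applies them to neural networks and to regression. The proofs are in Section 6, and Section 7 lists some open problems.

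## 2 Error estimation

Let $P$ be a distribution on $Z=X\times\{-1,1\}$, and let $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$ be drawn from $P^n$. For $f:X\to\mathbf R$ and $\gamma\in(0,1)$, put
$$
\mathrm{er}_P(f)=P\{\mathrm{sgn}(f(x))\ne y\},\qquad \mathrm{er}^\gamma_P(f)=P\{yf(x)<\gamma\}.
$$
The corresponding proportions on a sample are written $\mathrm{er}_{\mathbf z}(f)$ and $\mathrm{er}^\gamma_{\mathbf z}(f)$. Margin $\gamma=0$ will mean the ordinary error.

Fix a measurable map $\phi$ from $X$ to a separable Hilbert space, and a number $\lambda\ge0$. The *least-squares algorithm* $L$ (see [17]) returns the function $\langle w,\phi(\cdot)\rangle$, where $w$ minimises
$$
\sum_i\left(y_i-\langle w,\phi(x_i)\rangle\right)^2+\lambda\|w\|^2 .
$$
If $\lambda=0$ it takes the minimiser of least norm. The same $\phi$ and $\lambda$ are used for the whole sample and for its subsamples. We do not assume that $\phi$ is bounded. Clipping the output to $[-1,1]$, the range used in [3], would change none of the errors.

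Divide $\mathbf z$ into $m\ge2$ folds $\mathbf z_1,\dots,\mathbf z_m$, each of size $b=n/m$. We allow $b=1$. The estimate of Anthony and Holden is
$$
\mathrm{est}^m_{CV,\gamma}(L,\mathbf z)=\frac1m\sum_{i=1}^m \mathrm{er}^\gamma_{\mathbf z_i}\big(L(\mathbf z\backslash\mathbf z_i)\big).
$$
We shall also use the true margin error after deletion of $b$ examples, averaged over all deletions:
$$
\overline{\mathrm{er}}^{\,\gamma}(\mathbf z)=\binom nb^{-1}\sum_{|I|=b}\mathrm{er}^\gamma_P\big(L(\mathbf z\backslash \mathbf z_I)\big).
$$
These two quantities have the same expectation.

A minimal requirement of an estimate is that it should not report success when the algorithm is failing. Fix $\gamma$, and fix fold sizes $b_n$ for an infinite set of sample sizes $n$. We call the estimate *sound* if, for every sequence $(\phi_n,\lambda_n,P_n)$,
$$
\mathrm{est}^m_{CV,\gamma}(L,\mathbf z)\to0\ \text{ in probability}\quad\Longrightarrow\quad \mathrm{er}_P(L(\mathbf z))\to0\ \text{ in probability}.
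$$
The resubstitution estimate does not have this property at any margin, since it vanishes whenever $L$ interpolates.

## 3 Previous related work

The bounds of Anthony and Holden [3] depend on covering numbers. Those of Kearns and Ron [12] depend on the VC dimension and on a form of error stability. Blum, Kalai and Langford [6] avoid both assumptions by studying a random choice among the fold classifiers, in place of $L(\mathbf z)$.

The closest results to ours combine a margin with stability. Bousquet and Elisseeff [7] bound the error of a uniformly stable real-valued classifier by a leave-one-out margin loss; see [8] for sharper stability bounds. For least squares this approach requires bounded features and substantial regularisation. In regression the analogue of a margin is an inflation of the jackknife prediction interval. Barber, Candès, Ramdas and Tibshirani [5] and Amann, Leeb and Steinberger [2] show that the inflated interval is valid under stability. The former also observe experimentally that the jackknife undercovers for least squares when the dimension is close to $n$. Their assumption-free remedy, the jackknife+, is built from the leave-one-out predictors and does not assess $L(\mathbf z)$.

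Precise asymptotics for cross-validated ridge regression are known under random-matrix assumptions [11, 15]. Recent work treats the bias and variance of cross-validation under stability [18], and its minimax limits [14]. Liang and Recht [13] bound the mistakes of minimum-norm interpolation in terms of its norm and the radius of the data. Bachmann, Hofmann and Lucchi [4] study the leave-one-out error of kernel least-squares classifiers, including its behaviour at the interpolation threshold. The peak in the true error at that threshold has long been known [16].

We know of no earlier bound on the optimism of cross-validation for $L(\mathbf z)$ that holds at an arbitrarily small margin for every kernel, distribution and sample size. Three of our ingredients are borrowed. The formula for deleted residuals goes back at least to Dubrule [10]. Adjoining test points and then deleting several points at once is the device used in [5]. The fact that an infinite exchangeable sequence cannot be negatively correlated is classical [1].

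## 4 Results

### 4.1 Main probability theorems

In qualitative form, the answer to our question is as follows.

**Theorem 1** *Let $\gamma\in[0,1)$. For least squares, the cross-validation estimate at margin $\gamma$ is sound if and only if $\gamma>0$ and the fold sizes $b_n$ are bounded.*

The positive half follows from a finite-sample inequality. Call an event $A\subseteq Z^n$ *symmetric* if it is invariant under reordering of the sample, and write $I_A$ for its indicator.

**Theorem 2** *Let $\gamma\in(0,1)$ and $1\le b<n$, and put $C=120(b+1)^5/\gamma^3$. For every $\phi$, every $\lambda\ge0$, every $P$ and every symmetric event $A$,*
$$
\mathbf E\left[\mathrm{er}_P(L(\mathbf z))^2 I_A\right]\le C\left(\mathbf E\left[\overline{\mathrm{er}}^{\,\gamma}(\mathbf z)I_A\right]^{1/(b+1)}+\frac{b+1}{n}\right).
$$
*If $b=1$, the right-hand side may be replaced by*
$$
\frac6\gamma\left(\sqrt{3\,\mathbf E\left[\overline{\mathrm{er}}^{\,\gamma}(\mathbf z)I_A\right]}+\frac1n\right).
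$$
*In particular, when $n=mb$,*
$$
\mathbf E\left[\mathrm{er}_P(L(\mathbf z))^2\right]\le C\left(\left(\mathbf E\,\mathrm{est}^m_{CV,\gamma}(L,\mathbf z)\right)^{1/(b+1)}+\frac{b+1}{n}\right).
$$

The freedom to choose $A$ gives a statement about individual samples. If the classifiers obtained by deleting $b$ examples are good at margin $\gamma$, then retraining on the whole sample is unlikely to spoil them.

**Corollary 3** *With the same notation, for $\epsilon\in(0,1]$ and $\alpha\ge0$,*
$$
P^n\left\{\mathrm{er}_P(L(\mathbf z))\ge\epsilon\ \text{ and }\ \overline{\mathrm{er}}^{\,\gamma}(\mathbf z)\le\alpha\right\}\le\left(\frac{2C}{\epsilon^2}\right)^2\left(\alpha^{1/b}+\frac{b+1}{n}\right).
$$

### 4.2 Lower bounds

In the next three results $X$ is a Euclidean space, $\phi$ is the identity and $\lambda=0$. The first shows that the margin cannot be omitted.

**Theorem 4** *For every $n\ge6$ there is a linearly separable distribution $P$ with finite support such that:*

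1. *every nonempty sample of fewer than $n$ examples yields a classifier with $yf(x)>0$ throughout the support, so that the ordinary cross-validation estimate is identically zero for every $m$;*
2. *with probability at least $1/3$, a sample $\mathbf z$ of $n$ examples has $\mathrm{er}_P(L(\mathbf z))\ge1-2/n$.*

*The same holds for all sufficiently small $\lambda>0$.*

The second quantifies the familiar peak at the interpolation threshold.

**Theorem 5** *Let $1\le b<n$, $\gamma\in(0,1)$ and $\eta\in(0,1]$. Let $y$ be a uniform sign and let $x=y\mu+g$, where $g$ is an independent standard Gaussian vector in $\mathbf R^n$ and $\|\mu\|=\sqrt n/\eta$. Then*
$$
P^n\{\mathrm{er}_P(L(\mathbf z))\ge0.15\}\ge\frac{\eta}{22},\qquad 
\mathbf E\,\overline{\mathrm{er}}^{\,\gamma}(\mathbf z)\le\left(\frac{7\eta}{1-\gamma}\right)^{b+1}.
$$

Letting $n\to\infty$ and then $\eta\to0$ shows that the exponent $1/(b+1)$ in Theorem 2 cannot be increased, for any $b$ or $\gamma$. Taking $\eta$ to be a small multiple of $\alpha^{1/b}$ and using Markov's inequality shows the same for the exponent $1/b$ in Corollary 3.

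The third shows that independence is needed.

**Proposition 6** *Let $n=mb$ with $m\ge2$, and let $0<\gamma<b/(b+1)$. There is an exchangeable sequence of $n+1$ labelled examples with the following property. If $\mathbf z$ consists of the first $n$, then $L(\mathbf z)$ misclassifies the last with probability at least $n/(n+1)$, while*
$$
\mathbf E\,\mathrm{est}^m_{CV,\gamma}(L,\mathbf z)\le\frac{b+1}{n+1}.
$$

### 4.3 Discussion

Theorem 2 does not follow from a hidden stability of least squares. In Theorem 5, with $b=1$ and $\eta$ a small constant, one training example moves the prediction at a fresh point by at least $\gamma$ with probability bounded away from zero. By Proposition 6, the theorem also cannot be obtained from exchangeability of the sample and a test point alone, which is the basis of the assumption-free guarantees in [5].

If the estimate tends to zero quickly, the folds may grow slowly. Fix $\gamma\in(0,1)$ and $c>0$, and suppose that the expected estimate is at most $n^{-c}$. Theorem 2 forces the true error to zero whenever $b=o(\log n/\log\log n)$. Theorem 5, with $\eta=(1-\gamma)/14$, shows that this conclusion fails once $b\ge c\log_2 n$. In particular, no fixed number of folds gives a guarantee of this kind.

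Theorem 2 concerns the bias of the estimate. It does not give a confidence interval from one observed value of the estimate, a point to which we return in Section 7.

## 5 Application to neural networks and regression

Consider a network whose hidden layers are chosen independently of the sample, for instance at random or by training on other data, and whose output weights are fitted by least squares. Theorem 2 applies with $\phi$ equal to the last hidden layer. Its constant does not depend on the depth, the width, the activation function or the size of any weight. The theorem also covers the neural tangent kernel classifiers of [4], including the unregularised ones.

The proof does not use the fact that the labels are binary. For real responses and any fixed $t>0$, the inequalities of Theorem 2 remain true when $\mathrm{er}_P(f)$ is replaced by $P\{y-f(x)\ge t\}$ and $\mathrm{er}^\gamma_P(f)$ by $P\{y-f(x)>(1-\gamma)t\}$. The same holds for $f(x)-y$. No moment assumption is needed.

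## 6 Proofs

### 6.1 Relating errors to residuals

Associate with each example a vector $u$ and a real response $v$. Let $w$ minimise $\sum_i(v_i-\langle w,u_i\rangle)^2+\lambda\|w\|^2$ on the sample $\mathbf z$, and write $r_{\mathbf z}=v-\langle w,u\rangle$ for the residual at a fresh example. Put
$$
B(\mathbf z)=P\{r_{\mathbf z}\ge1\},\qquad W(\mathbf z)=\binom nb^{-1}\sum_{|I|=b}P\{r_{\mathbf z\backslash\mathbf z_I}>1-\gamma\}.
$$
We prove Theorem 2 with $B$ in place of $\mathrm{er}_P(L(\mathbf z))$ and $W$ in place of $\overline{\mathrm{er}}^{\,\gamma}$. For classification take $u=y\phi(x)$ and $v=1$. The residual is then $1-yf(x)$, so $B\ge\mathrm{er}_P(L(\mathbf z))$ and $W=\overline{\mathrm{er}}^{\,\gamma}$. For regression take $u=\phi(x)$ and $v=\pm y/t$.

It suffices to treat $\lambda>0$. Indeed, as $\lambda\downarrow0$ each residual $r^\lambda$ converges to the corresponding residual $r^0$. Given $\gamma'\in(0,\gamma)$, choose $t<1$ with $(1-\gamma')t>1-\gamma$. Then
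$$
I_{\{r^0\ge1\}}\le\liminf_{\lambda\downarrow0} I_{\{r^\lambda\ge t\}},\qquad
\limsup_{\lambda\downarrow0} I_{\{r^\lambda>(1-\gamma')t\}}\le I_{\{r^0>1-\gamma\}}.
$$
Apply the result for $\lambda>0$ with responses $v/t$ and margin $\gamma'$. Use Fatou's lemma on the left and its reverse form on the right, and then let $\gamma'\uparrow\gamma$.

Until the end of Section 6.5 we assume that $\lambda>0$. Throughout we write $q=b+1$.

### 6.2 Deleted residuals

Take $n+2$ examples, indexed by $\{0\}\cup T$, where $T=\{1,\dots,n+1\}$. Let $G$ be the matrix $(\langle u_i,u_j\rangle)$ with $\lambda$ added to the diagonal, so that $G$ is positive definite. For a set $S$ of training indices and $i,j\notin S$, put
$$
r_S(i)=v_i-G_{iS}G_{SS}^{-1}v_S,\qquad \Sigma_S(i,j)=G_{ij}-G_{iS}G_{SS}^{-1}G_{Sj}.
$$
Then $r_S(i)$ is the residual at $i$ after training on $S$, and the Schur complement $\Sigma_S$ is positive definite. For $j\in T$, write $T-j$ for $T\setminus\{j\}$ and define
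$$
\rho_j=r_{T-j}(j),\qquad a_j=\frac{\rho_j^2}{\Sigma_{T-j}(j,j)},\qquad 
\pi_j=\frac{\Sigma_{T-j}(0,j)}{\Sigma_{T-j}(j,j)},\qquad \delta_j=\pi_j\rho_j .
$$

**Lemma 7** *Let $J\subset T$ be nonempty, with $\rho_j\neq0$ for $j\in J$. Put $\alpha_j=r_{T\setminus J}(j)/\rho_j$. Then*
$$
r_{T\setminus J}(0)=r_T(0)+\sum_{j\in J}\alpha_j\delta_j \tag{1}
$$
*and*
$$
\sum_{j\in J}\alpha_ja_j\ \ge\ \max_{j\in J}a_j. \tag{2}
$$

**Proof** Let $Q=G^{-1}$ and $h=Qv$. If $I$ is the complement of $S$, block inversion gives $Q_{II}=\Sigma_S^{-1}$ and $Q_{IS}=-Q_{II}G_{IS}G_{SS}^{-1}$. Hence
$$
Q_{II}\,r_S=h_I. \tag{3}
$$
Comparing row 0 of (3) for $I=J\cup\{0\}$ and for $I=\{0\}$, we obtain
$$
Q_{00}\,r_{T\setminus J}(0)+\sum_{j\in J}Q_{0j}\,r_{T\setminus J}(j)=Q_{00}\,r_T(0).
$$
Inverting the $2\times2$ block for $I=\{0,j\}$ shows that $\pi_j=-Q_{0j}/Q_{00}$. This proves (1).

Now omit example 0, and put $Q'=G_{TT}^{-1}$ and $h'=Q'v_T$. The same formulae give $\rho_j=h'_j/Q'_{jj}$ and $a_j=\rho_jh'_j=(h'_j)^2/Q'_{jj}$. They also give $Q'_{JJ}r=h'_J$, where $r=(r_{T\setminus J}(j))_{j\in J}$. For each $k\in J$, the Cauchy–Schwarz inequality for the form $Q'_{JJ}$ yields
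$$
\sum_{j\in J}\alpha_ja_j=r^{\top}Q'_{JJ}\,r\ \ge\ \frac{(Q'_{JJ}r)_k^2}{Q'_{kk}}=a_k. \qquad\square
$$

### 6.3 Using independence

Fix $\kappa>0$, to be chosen below. Call $j\in T$ *linked* if the sample indexed by $T-j$ belongs to $A$ and
$$
r_{T-j}(j)\ge1,\qquad r_{T-j}(0)\ge1,\qquad -\kappa\le\pi_j\le1 .
$$
Let $N$ be the set of linked indices. By (1) with $J=\{j\}$, every $j\in N$ satisfies
$$
\rho_j\ge1,\qquad a_j>0,\qquad r_T(0)+\delta_j\ge1. \tag{4}
$$

**Lemma 8** *If the $n+2$ examples are drawn independently from $P$, then*
$$
\frac{\mathbf E|N|}{n+1}\ge\frac{\kappa}{2(1+\kappa)}\,\mathbf E\left[B^2I_A\right].
$$

**Proof** The left-hand side is the probability that a given $j$ is linked. Condition on the sample indexed by $S=T-j$, and suppose that it lies in $A$ and has $B>0$. With probability $B^2$, examples 0 and $j$ both have residual at least 1. Given this event, they are independent draws from the distribution $P'$ obtained by conditioning $P$ on $\{r_S\ge1\}$. Consider
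$$
c=\frac{\Sigma_S(0,j)}{\sqrt{\Sigma_S(0,0)\,\Sigma_S(j,j)}}\in[-1,1].
$$

We claim that the conditional expectation $\bar c$ of $c$ is nonnegative. Adjoin to $S$ any number $k$ of independent draws from $P'$, form the Schur complement $\Sigma_S$ on them, and normalise it to have unit diagonal. This matrix is positive definite, so its entries have nonnegative sum. Each off-diagonal entry has the distribution of $c$. Thus $k+k(k-1)\bar c\ge0$ for every $k$, which proves the claim.

If $p$ is the conditional probability that $c\ge-\kappa$, then $0\le\bar c\le p-\kappa(1-p)$, so $p\ge\kappa/(1+\kappa)$. By symmetry, with probability at least $p/2$ we have both $c\ge-\kappa$ and $\Sigma_S(0,0)\le\Sigma_S(j,j)$. In that case
$$
\pi_j=c\sqrt{\Sigma_S(0,0)/\Sigma_S(j,j)}\in[-\kappa,1],
$$
so $j$ is linked. $\square$

### 6.4 Counting exposed sets

In this subsection the $n+2$ examples are fixed. Call a set $J\subseteq N$ of size $q$ *exposed* if
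$$
r_{T\setminus J}(i)>1-\gamma\quad\text{for some } i\in J\cup\{0\}.
$$
Note that $T\setminus J$ has $n-b$ elements. Let $F$ be the number of exposed sets divided by $\binom{n+1}{q}$. If $J\subseteq N$ has size $q$ and is not exposed, then
$$
\alpha_j\le\frac{1-\gamma}{\rho_j}\le1-\gamma\qquad(j\in J). \tag{5}
$$

For leave-one-out the argument is short.

**Lemma 9** *If $b=1$ and $\kappa=\gamma/2$, then every pair in $N$ is exposed. Consequently $|N|\le1+(n+1)\sqrt F$.*

**Proof** Suppose that $J=\{j,k\}\subseteq N$ is not exposed. By (2) and (5), $\alpha_ja_j\ge(1-\alpha_k)a_k>0$. Thus $\alpha_j>0$, and likewise $\alpha_k>0$. It then follows from (2) that $\alpha_j+\alpha_k\ge1$.

If $\delta_j$ and $\delta_k$ are both nonnegative, (1) and (4) give
$$
r_{T\setminus J}(0)\ge r_T(0)+\min\{\delta_j,\delta_k\}\ge1 .
$$
Otherwise (4) gives $r_T(0)>1$. Since $0<r_{T\setminus J}(j)<1$, we have $\alpha_j\delta_j=\pi_j\,r_{T\setminus J}(j)\ge-\kappa$, and similarly for $k$. Hence $r_{T\setminus J}(0)>1-2\kappa=1-\gamma$. In both cases $J$ is exposed, a contradiction.

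For the last statement, if $N$ is nonempty then $F=\binom{|N|}{2}/\binom{n+1}{2}\ge(|N|-1)^2/(n+1)^2$. $\square$

For larger folds some of the $\alpha_j$ may be negative. We therefore pass to a subset of $N$ on which the terms in (1) and (2) are nearly proportional.

**Lemma 10** *Let $\kappa=\gamma/(2q^2)$ and $M=5q^3/\gamma^2$. Then*
$$
|N|\le3M\left(q+(n+1)F^{1/q}\right).
$$

**Proof** Let $s=\lfloor|N|/3\rfloor$. We may assume that $s\ge1$. We shall find an integer $p\ge s/M$ such that there are at least $\binom pq$ exposed sets. This suffices, because either $p\le b$ or
$$
F\ge\binom pq\Big/\binom{n+1}q\ge\left(\frac{p-b}{n+1}\right)^q .
$$
In both cases $p\le b+(n+1)F^{1/q}$, and the lemma follows from $|N|\le3Mp+2$.

List $N$ in decreasing order of $a_j$, and let $N_1,N_2,N_3$ be the first three blocks of $s$ indices. Let $a^+$ and $a^-$ be the largest and smallest values of $a_j$ on $N_2$.

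*Case 1: $a^+\ge(b/\gamma)a^-$.* Let $J$ consist of one index $k\in N_1$ and $b$ indices from $N_3$. If $J$ were not exposed, (5) would give
$$
\sum_{j\in J}\alpha_ja_j\le(1-\gamma)(a_k+ba^-)\le(1-\gamma^2)a_k,
$$
contrary to (2). Hence there are at least $s\binom sb\ge\binom sq$ exposed sets, and we take $p=s$.

*Case 2: $a^+<(b/\gamma)a^-$.* We divide $N_2$ into classes. One class consists of those $j$ with $\rho_j\ge q$. Every other $j\in N_2$ has $\delta_j\in[-\kappa q,q]$, and so
$$
\sigma_j:=\frac{a^+\delta_j}{a_j}\in\left[-\frac{\kappa qb}{\gamma},\ \frac{qb}{\gamma}\right].
$$
This interval has length at most $q^2/\gamma$. Cut it into at most $\lceil4q^3/\gamma^2\rceil$ pieces of length at most $\gamma/(4q)$, and classify these $j$ by the piece containing $\sigma_j$. There are at most $M$ classes in all, so some class has $p\ge s/M$ members. It remains to show that every $q$-element subset $J$ of a class is exposed.

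Suppose that $J$ is not exposed. If $J$ lies in the first class, then (5) gives $\alpha_j<1/q$ for all $j\in J$, contrary to (2). So $J$ lies in one of the other classes.

Choose $k\in J$ with $a_k$ largest, and put
$$
\beta_j=\frac{\alpha_ja_j}{a^+},\qquad t=\frac{1}{a_k}\sum_{j\in J}\alpha_ja_j .
$$
By (2) and (5), $1\le t\le q$. Also $\beta_j\le1$ and $\sum_j\beta_j>0$, so $\sum_j|\beta_j|\le2q$. Therefore
$$
\sum_{j\in J}\alpha_j\delta_j=\sum_{j\in J}\beta_j\sigma_j\ \ge\ \sigma_k\sum_{j\in J}\beta_j-2q\cdot\frac{\gamma}{4q}=t\delta_k-\frac\gamma2 .
$$
Since $\delta_k\ge-\kappa q$ and $0\le t-1\le b$, we have $t\delta_k\ge\delta_k-\kappa qb>\delta_k-\gamma/2$. Now (1) and (4) give
$$
r_{T\setminus J}(0)>r_T(0)+\delta_k-\gamma\ge1-\gamma .
$$
Thus $J$ is exposed, a contradiction. $\square$

### 6.5 Proof of the main theorems

**Proof of Theorem 2** Draw the $n+2$ examples independently from $P$. By symmetry, $\mathbf EF$ is the probability that a fixed $q$-element set $J\subset T$ is contained in $N$ and is exposed. On this event the sample indexed by $T-j$ belongs to $A$ for every $j\in J$, and $r_{T\setminus J}(i)>1-\gamma$ for some $i\in J\cup\{0\}$.

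Fix $i\in J\cup\{0\}$. Take $j=i$ if $i\in J$, and let $j$ be any fixed member of $J$ if $i=0$. Example $i$ is independent of the sample indexed by $T-j$, and $T\setminus J$ is obtained from that sample by deleting $b$ specified examples. Since $A$ is symmetric,
$$
\Pr\left\{\text{the sample indexed by } T-j\text{ lies in }A,\ \ r_{T\setminus J}(i)>1-\gamma\right\}=\mathbf E[WI_A].
$$
Summing over $i$ gives $\mathbf EF\le(q+1)\,\mathbf E[WI_A]$.

Take $\kappa=\gamma/(2q^2)\le1/8$. Lemmas 8 and 10 and Jensen's inequality give
$$
\mathbf E[B^2I_A]\le\frac{2(1+\kappa)}{\kappa}\cdot3M\left((q+1)^{1/q}\,\mathbf E[WI_A]^{1/q}+\frac q{n+1}\right).
$$
Here $2(1+\kappa)/\kappa\le9q^2/(2\gamma)$, $3M=15q^3/\gamma^2$ and $(q+1)^{1/q}\le\sqrt3$. The product of these bounds is less than $120q^5/\gamma^3$, as required.

For $b=1$, take $\kappa=\gamma/2$ and use Lemma 9 in place of Lemma 10. In this case $2(1+\kappa)/\kappa\le6/\gamma$. The final statement of the theorem is the case $A=Z^n$. $\square$

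**Proof of Corollary 3** The event in question is symmetric. If $p$ is its probability, Theorem 2 gives $\epsilon^2p\le C\big((\alpha p)^{1/q}+q/n\big)$. Hence either
$$
p\le\frac{2C}{\epsilon^2}\cdot\frac qn\qquad\text{or}\qquad p\le\left(\frac{2C}{\epsilon^2}\right)^{1+1/b}\alpha^{1/b}.
$$
Each of these implies the stated bound. $\square$

### 6.6 Proof of the lower bounds

Theorem 4 and Proposition 6 use the same points. Let $e_1,\dots,e_d$ be the standard basis of $\mathbf R^d$ and let $\mathbf 1$ be their sum. For $D>0$ and $\xi\ge0$, put
$$
x_0=\mathbf 1/D,\qquad x_i=e_i+\xi\mathbf 1\quad(1\le i\le d),
$$
and give every point the label 1. (To obtain balanced classes, multiply each labelled example $(x,y)$ by an independent random sign. This changes neither $w$ nor any margin.)

Suppose that a sample contains $x_0$ and exactly $k<d$ other distinct points. The interpolation conditions are $\langle w,\mathbf 1\rangle=D$, and $w_i=1-\xi D$ for each $x_i$ present with $i\ge1$. The solution of least norm has all its remaining coordinates equal. Its value at every absent point is therefore
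$$
\frac{D-k(1-\xi D)}{d-k}+\xi D. \tag{6}
$$

**Proof of Theorem 4** Take $d=n^3$ and $D=n-3/2$. Choose $\xi>0$ so small that (6) has the sign of $D-k$ for all $0\le k\le n-1$. Give $x_0$ probability $1/n$, and share the remaining probability equally among $x_1,\dots,x_d$. The weight vector $\mathbf 1$ classifies every point correctly.

Consider a nonempty sample of fewer than $n$ examples. If it contains $x_0$, then $k\le n-2$, so (6) is positive, and the value at each point present is 1. If it does not contain $x_0$, then the Gram matrix of its distinct points has equal positive row sums. Hence $w$ is a positive multiple of the sum of those points, and again every value is positive. This proves the first statement.

A sample of size $n$ consists of $x_0$ and $n-1$ other distinct points with probability at least
$$
\left(1-\frac1n\right)^{n-1}\left(1-\frac{n^2}{2d}\right)\ge\frac1e\left(1-\frac1{2n}\right)\ge\frac13 .
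$$
In that case (6) is negative, so the error is $(1-1/n)(d-n+1)/d\ge1-2/n$.

Only finitely many samples are involved and all the signs are strict. The conclusions therefore persist for small $\lambda>0$. $\square$

**Proof of Proposition 6** Choose $s\in(0,1)$ with $(b-s)/(b+1)>\gamma$. Take $d=n$, $\xi=0$ and $D=n-1-s$, and arrange $x_0,\dots,x_n$ in uniformly random order. Unless the last point is $x_0$, formula (6) with $k=n-1$ assigns it the value $-s$, so it is misclassified.

Now fix a fold. Except with probability $(b+1)/(n+1)$, the point $x_0$ is neither last nor in this fold. In that case (6) with $k=n-b-1$ assigns every point of the fold the value $(b-s)/(b+1)>\gamma$. $\square$

**Proof of Theorem 5** The vectors $u_i=y_ix_i$ have the form $\mu+g_i$, with the $g_i$ independent standard Gaussian vectors. Consider $k\le n$ of them. Let $\bar g$ be the mean of the $g_i$, and let $\Pi$ be the projection onto the orthogonal complement of the differences $u_i-u_j$. Then $\Pi$ is a uniformly random projection of rank $n-k+1$, independent of $\bar g$. The interpolation conditions are $\Pi w=w$ and $\langle w,\mu+\bar g\rangle=1$. Hence, almost surely,
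$$
w=p/\|p\|^2,\qquad\text{where } p=\Pi(\mu+\bar g).
$$

First take $k=n$. Then $w$ is parallel to a uniformly random unit vector $\nu$, and the error is at least $\Phi(-|\langle\mu,\nu\rangle|)$, where $\Phi$ is the standard normal distribution function. This exceeds $0.15$ when $|\langle\mu,\nu\rangle|\le1$.

Write $\nu=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian, and take the first axis along $\mu$. We have $|\langle\mu,\nu\rangle|\le1$ provided that
$$
|\zeta_1|\le\eta/\sqrt8\qquad\text{and}\qquad \zeta_2^2+\dots+\zeta_n^2\ge(n-1)/4,
$$
since $(n-1)/4\ge n/8$. These two events are independent. The first has probability at least $\eta/4$, and the second has probability at least $3/16$ by the Paley–Zygmund inequality. Their intersection has probability at least $\eta/22$.

Now take $k=n-b$, so that $\Pi$ has rank $q$. At a fresh vector $\mu+g$ the residual is
$$
\langle w,\bar g-g\rangle\le\frac{\|\Pi\bar g\|+|\omega|}{\|p\|},
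$$
where $\omega=\langle g,p\rangle/\|p\|$ is standard normal and independent of the sample. Since $\|p\|\ge\|\Pi\mu\|-\|\Pi\bar g\|$, a residual greater than $1-\gamma$ implies that
$$
(1-\gamma)\|\Pi\mu\|\le V,\qquad\text{where } V=2\|\Pi\bar g\|+|\omega|. \tag{7}
$$
Given $\Pi$, the variable $k\|\Pi\bar g\|^2$ has the $\chi^2_q$ distribution, so $V$ is independent of $\Pi$. We have
$$
\mathbf E(\chi_q^2)^q=q(q+2)\cdots(3q-2)\le(2q)^q,\qquad \mathbf E\,\omega^{2q}=1\cdot3\cdots(2q-1)\le q^q .
$$
Minkowski's inequality then gives $(\mathbf EV^q)^{1/q}\le(2\sqrt2+1)\sqrt q\le4\sqrt q$.

We use the following consequence of [9, Lemma 2.2]. For a uniformly random projection $\Pi$ of rank $q$ in $\mathbf R^n$, and any $\beta>0$,
$$
\Pr\left\{\|\Pi\mu\|^2\le\beta\,(q/n)\,\|\mu\|^2\right\}\le(e\beta)^{q/2}.
$$
(The cases $\beta\ge1$ and $q=n$ are trivial.) Conditioning on $V$, we find that (7) has probability at most
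$$
\mathbf E\left(\frac{e\eta^2V^2}{(1-\gamma)^2q}\right)^{q/2}\le\left(\frac{4\sqrt e\,\eta}{1-\gamma}\right)^q\le\left(\frac{7\eta}{1-\gamma}\right)^q. \qquad\square
$$

**Proof of Theorem 1** Suppose that $\gamma>0$ and that $b_n$ is bounded. The estimate lies in $[0,1]$, so if it tends to zero in probability then its expectation tends to zero. By Theorem 2, the true error then tends to zero in mean square.

If $\gamma=0$, Theorem 4 shows that the estimate is not sound.

Finally, suppose that $\gamma>0$ and that $b_n\to\infty$ along a subsequence. Along this subsequence use Theorem 5 with $\eta=(1-\gamma)/14$. The expected estimate is at most $2^{-b_n-1}$, while the true error is at least $0.15$ with probability at least $(1-\gamma)/308$. For all other $n$, take $\lambda=0$ and a distribution concentrated on one nonzero point, so that the estimate is zero. The estimate is therefore not sound. $\square$

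## 7 Conclusions and further work

For least-squares classifiers, the margin in the estimate of Anthony and Holden has a use that is independent of capacity. Without it, cross-validation can be blind to an almost complete failure of the final classifier. With any fixed positive margin and bounded folds, a vanishing estimate implies a vanishing error, and we have found the optimal exponent in this implication.

Several questions remain. Corollary 3 involves the true margin errors of the classifiers obtained by deletion. We do not know whether, for small $\gamma>0$, a bound tending to zero holds with the observed estimate in their place. The constant $C$ is unlikely to be optimal, and its dependence on $b$ is responsible for the factor of $\log\log n$ between the two fold sizes in Section 4.3. Lastly, Lemma 7 relies on the linearity of least squares, and it would be interesting to know which other algorithms satisfy Theorem 1.
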